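# Measure-first protocols must learn the state

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure-first protocol converts a quantum state into a classical record before it knows which measurement it will have to imitate. Gyurik, Molteni and Dunjko proved that such protocols fail on random phase states. They also noted that a protocol only has to generate outcomes, which may be much easier than computing their probabilities. We ask whether this freedom lets measure-first protocols succeed on families of states that cannot be learned.

We show that, for one fixed class of polynomial-size measurements, it does not. For every distribution over pure $n$-qubit states, a record that reproduces the outcomes with small constant error determines a subspace of dimension $O(n)$ that nearly contains the state. If the protocol also keeps $q$ qubits, encoded in any way, the dimension becomes $O(n2^q)$. The copies and memory needed to measure first are therefore those needed to learn and describe the state, up to a change of accuracy and an additive $O(n)$. Sampling error $\epsilon$ yields infidelity $O(\sqrt\epsilon)$, and this exponent is optimal. For Haar-random states in dimension $N$, the costs are $\Theta(N/\sqrt\epsilon)$ copies and $\frac N2\log_2\frac1\epsilon+O(N)$ bits. In contrast, the hidden-matching measurements of the original separation can be imitated from one copy on a family of phase states whose tomography needs exponentially many copies.

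## 1 Introduction

A short classical record can often replace a quantum state. It can predict many expectation values while revealing almost nothing about the state vector [1, 2]. Gyurik, Molteni and Dunjko [3] studied the limits of this idea in supervised learning. Their data points are pure states, and their labels are outcomes of an unknown measurement. A *fully-quantum* protocol may measure a new state in a way that depends on its training. A *measure-first* protocol must work from a record produced by a measurement fixed in advance. For random phase states and hidden-matching measurements [4], they proved an exponential separation between the two.

Random phase states are also hard to learn, so one might suspect that the separation reflects the cost of tomography. However, as [3] points out, the task requires only a *generator* of outcomes and not an *evaluator* of their probabilities. Moreover, the generator has to be correct only on average over the record. A single record need not determine even one outcome distribution. *Can a measure-first protocol imitate all efficient measurements on a family of pure states without learning those states?*

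We prove that it cannot, whatever the family.

### 1.1 High-level overview of the setting and main result

Our concepts are the circuits of a fixed polynomial size, each followed by a computational basis measurement. The input state is drawn from an arbitrary distribution $\mathcal D$ over pure states. A protocol has error $\epsilon$ if its output distribution is, on average, within total variation distance $\epsilon$ of the correct one. For the lower bounds, the protocol may know the state exactly, use unlimited time, and keep $q$ qubits alongside its classical record.

**Theorem 1** (Informal). *There is an efficiently fully-quantum learnable concept class with the following property. For every $\mathcal D$ and every small constant $\epsilon$, the classical record of any protocol with error $\epsilon$ determines a subspace of dimension $O(n2^q)$ that contains, on average, all but $O(1/\log\frac1\epsilon)$ of the weight of the state. For the best of $\lceil1/\epsilon\rceil$ independent records, the missing weight is $O(\sqrt\epsilon)$.*

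Naming a subspace of dimension $2^q$ and storing the state inside it is the obvious way to use $q$ qubits. The theorem says that no other method saves more than $\log n+O(1)$ qubits, up to the change of accuracy. For $q=0$, it implies that polynomially many copies suffice to measure first at every constant accuracy if and only if they suffice for tomography at every constant accuracy. Thus every family of pure states with superpolynomial tomography cost gives a separation, and the same concept class works for all of them.

### 1.2 Related work

The separation in [3] rests on the $\Omega(2^{n/2})$ communication bound for hidden matching [4]. It extends to pseudorandom phase states under a cryptographic assumption, and its behaviour under noise is studied in [5]. Our results are information-theoretic and do not replace the cryptographic statement. Section 2.6 shows that Theorem 1 is false for the concept class of [3].

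Closest to our work, Montanaro [6] proved that sampling measurement outcomes of arbitrary $n$-qubit states needs $\Omega(2^n)$ bits, even with two-way communication. Kretschmer et al. [7] proved a one-way bound of $2^{n-O(\sqrt n)}$ for Haar-random states and Clifford measurements, under the weaker cross-entropy criterion. Each argument uses one specific, highly symmetric distribution of states. Our theorem holds for every distribution, allows a quantum memory, and identifies what the record contains.

Montanaro also asked for the dependence on $\epsilon$, given the upper bound $O(2^n\log\frac1\epsilon)$. Theorem 3 shows that this bound is tight for one-way protocols when $1/n\le\epsilon\le10^{-6}$. Castellano, Sekatski and Brunner [8] study exact and approximate simulation in fixed dimension, in the worst case over states and measurements.

For two-outcome rank-one measurements, Montina [9] found an exponential gap between the communication needed to generate outcomes and that needed to evaluate probabilities. For measurements with many outcomes, Gong and Aaronson [10] bound the copies needed by an evaluator. As explained in [3], their lower bound does not apply to generators.

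The trade-off between bits and qubits in compressing known pure states was determined asymptotically in [11]. Its connection with covering by subspaces is noted in [12]. In those works the decoder must return the state itself. Bluhm, Rauber and Wolf [13] require only that measurement statistics be preserved, but their encoder is a quantum channel and must work for all states. Here only statistics are required, and the encoder is an arbitrary function of the state.

Our proof uses several known ideas. Random projections of a well-spread distribution look Gaussian [14]. We prove a matrix version of this using the Maurey–Pisier rotation argument [15] and the noncommutative Khintchine inequality [16]. A decoder is bounded by a maximum over its possible outputs, as in [7]. Our three-term test is similar in spirit to the three-distribution inequalities of [17, 6].

## 2 Main result

Section 2.1 defines the problem, and Section 2.2 gives the fully-quantum protocol. Section 2.3 proves the main theorem. Section 2.4 derives the bounds on memory and copies, and Section 2.5 shows that the dependence on the error is optimal. Section 2.6 returns to hidden matching.

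### 2.1 The learning problem and learning models

**Definition 1** (Notation).

- We write $N=2^n$ and assume throughout that $n$ exceeds a sufficiently large absolute constant. The symbol $\log$ denotes the base-two logarithm.
- An *ensemble* $\mathcal D$ is a probability distribution over unit vectors in $\mathbb C^N$.
- The *infidelity* of unit vectors $\phi,\psi$ is $1-|\langle\phi,\psi\rangle|^2$. Its square root is their trace distance.
- A standard complex Gaussian $\zeta$ has $\mathbb E|\zeta|^2=1$. For matrices, $\|\cdot\|$ is the operator norm.

Fix a finite universal set of gates in $SU(4)$ that is closed under inverses and has algebraic entries. Put $T=n^5$. By [18, Corollary 7], there is a polynomial length for which a uniformly random nearest-neighbour circuit $U_x$ over this set is an $e^{-T}$-approximate $T$-design in relative error. In particular, for every basis vector $|z\rangle$,

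$$
(1-e^{-T})\,\mathbb E_\phi(\phi\phi^\dagger)^{\otimes T}\preceq \mathbb E_x\big(U_x|z\rangle\langle z|U_x^\dagger\big)^{\otimes T}\preceq(1+e^{-T})\,\mathbb E_\phi(\phi\phi^\dagger)^{\otimes T},\tag{1}
$$

where $\phi$ is Haar-random and $x$ is the list of gates.

**Definition 2** (Concept class). The class $\mathcal C$ has one concept for each such list $x$. On input $\psi$, it outputs the label $(x,z)$, where $z\in\{0,1\}^n$ has distribution

$$
\pi_x(\psi)(z)=\tfrac1N|\langle v_{x,z},\psi\rangle|^2,\qquad v_{x,z}=\sqrt N\,U_x|z\rangle .
$$

**Definition 3** (Measure-first protocol). A protocol *keeping $q\le n$ qubits* has two parts.

- An encoder, given $\psi$ but not $x$, produces a random classical record $c$ and a $q$-qubit state $\rho_{\psi,c}$. Both may depend on $\psi$ in any measurable way.
- A decoder, given $x$ and $c$, measures $\rho_{\psi,c}$ with a POVM $\{B^{x,c}_z\}_z$ and outputs $z$.

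Let $\widetilde\pi_x(\psi)$ be the distribution of $z$, averaged over $c$. The *error* of the protocol on $\mathcal D$ is

$$
\mathbb E_x\,\mathbb E_{\psi\sim\mathcal D}\,\|\widetilde\pi_x(\psi)-\pi_x(\psi)\|_{TV}.
$$

The protocol *uses $m$ bits* if $c$ consists of public coins, independent of $\psi$, and an $m$-bit string. It *uses $\ell$ copies* if $q=0$ and $c$ is the outcome of a measurement on $\psi^{\otimes\ell}$.

This definition covers the learners of [3]. Suppose that, for each $x$, training has a positive probability of producing a hypothesis with distance at most $\epsilon/2$ on a $1-\epsilon/2$ fraction of the states. Fixing one such hypothesis for each $x$ gives a decoder with $q=0$ and error at most $\epsilon$.

### 2.2 Fully-quantum learnability

**Proposition 1.** *On every ensemble, a fully-quantum protocol learns $\mathcal C$ exactly from one example in polynomial time.*

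*Proof.* As in [3], the learner reads $x$ from the label. Its hypothesis applies $U_x^\dagger$ to the new state, measures in the computational basis, and outputs $x$ together with the result. ∎

### 2.3 Limitations of measure-first protocols on an arbitrary ensemble

Fix an ensemble and a protocol that keeps $q$ qubits and has error at most $\epsilon$. Set

$$
k=1300\,n\,2^q\epsilon^{-3},\qquad r=\lceil1/\epsilon\rceil .
$$

Let $\Pi_c$ project onto the eigenvectors of $\mathbb E[\psi\psi^\dagger\mid c]$ with eigenvalue greater than $1/k$. Its rank is at most $k$. The weight that it misses is

$$
s(\psi,c)=\|(I-\Pi_c)\psi\|^2 .
$$

**Theorem 2.** *Let $1/n\le\epsilon\le1/100$. For every ensemble and every such protocol, the following hold.*

1. *A single record satisfies $\mathbb E\,s(\psi,c)\le40/\ln(1/\epsilon)$.*
2. *If $c_1,\dots,c_r$ come from independent runs on the same $\psi\sim\mathcal D$, then for $0<\delta\le1/10$,*
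$$
\Pr\Big[\min_j s(\psi,c_j)\ge\delta\Big]\le\frac{2800\,\epsilon}{\delta^2}.
$$
*In particular, $\mathbb E\min_js(\psi,c_j)\le700\sqrt\epsilon$.*

We first describe the idea. Consider the amplitude $\langle v_{x,z},\psi\rangle$ of the outcome $z$ that the decoder chooses. It is the sum of a part from $\Pi_c\psi$ and a part from $(I-\Pi_c)\psi$. We show that the second part behaves like Gaussian noise of variance $s(\psi,c)$, however $z$ is chosen. Under the Born rule, the amplitude has density approximately proportional to $|a|^2e^{-|a|^2}$, which vanishes at $a=0$. Noise of variance $\delta$ fills this hole with mass of order $\delta^2$. A successful decoder must therefore often have $s=O(\sqrt\epsilon)$.

We test amplitudes with the functions $e^{-t|a|^2}$. A Gaussian integral gives their value in the presence of noise:

$$
G_t(b,s):=\mathbb E\,e^{-t|b+\sqrt s\,\zeta|^2}=\frac1{1+ts}\exp\Big(-\frac{t|b|^2}{1+ts}\Big).\tag{2}
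$$

Write a standard Gaussian vector in $\mathbb C^N$ as $g=\sqrt\Gamma\,v$. Here $v$ is uniform on the sphere of radius $\sqrt N$, and $\Gamma$ is independent of $v$, with mean $1$ and variance $1/N$. For $y\ge0$,

$$
|e^{-\Gamma y}-e^{-y}|\le|\Gamma-1|.\tag{3}
$$

For $\Gamma\ge1$ this follows from $ye^{-y}\le1$. For $\Gamma<1$ it follows from $e^{-\Gamma y}\le\Gamma e^{-y}+1-\Gamma$.

The first lemma is a moment-matching estimate, proved in Appendix A.

**Lemma 1.** *For every $z$, the following hold.*

*(a) If $Q\succeq0$ and $\operatorname{tr}Q\le2n^2$, then*
$$
\big|\mathbb E_x\,e^{-\langle v_{x,z},Qv_{x,z}\rangle}-\mathbb E_v\,e^{-\langle v,Qv\rangle}\big|\le8e^{-n^3/64}.
$$

*(b) If $\psi$ is a unit vector, $Y=|\langle v_{x,z},\psi\rangle|^2$ and $0\le t\le n$, then*
$$
\big|\mathbb E_x[Ye^{-tY}]-(1+t)^{-2}\big|\le7N^{-1/4}.
$$

The second lemma justifies the noise picture for all outcomes at once. The matrix $A$ will represent the quantum memory.

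**Lemma 2.** *Let $\psi$ be a random unit vector and $\Pi$ a fixed projector. Suppose that $\xi=(I-\Pi)\psi$ satisfies $\mathbb E\,\xi\xi^\dagger\preceq I/k$. Let $A=A(\psi)$ be a $d\times d$ matrix with $d\le N$, $0\preceq A\preceq dI$ and $\mathbb EA\preceq I$. For $0\le t\le n$ and $u\in\mathbb C^N$, define*

$$
F(u)=\mathbb E_\psi[A\,\varphi_\psi(u)],\qquad \varphi_\psi(u)=e^{-t|\langle u,\psi\rangle|^2}-G_t\big(\langle u,\Pi\psi\rangle,\|\xi\|^2\big).
$$

*Then*
$$
\mathbb E_x\max_z\|F(v_{x,z})\|\le6\sqrt{ntd/k}+9/\sqrt N .
$$

*Proof.* For a random matrix $X$, write $[\![X]\!]=(\mathbb E\|X\|^{2n})^{1/2n}$. We use the noncommutative Khintchine inequality of Lust-Piquard and Pisier in the following form [16]. For fixed Hermitian matrices $X_j$ and independent real standard Gaussians $\gamma_j$,

$$
\mathbb E\operatorname{tr}\Big(\sum_j\gamma_jX_j\Big)^{2n}\le(2n-1)^n\operatorname{tr}\Big(\sum_jX_j^2\Big)^n.
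$$

Since $d^{1/2n}\le\sqrt2$, this gives

$$
\Big[\!\!\Big[\sum_j\gamma_jX_j\Big]\!\!\Big]\le2\sqrt n\,\Big\|\sum_jX_j^2\Big\|^{1/2}.\tag{4}
$$

*Step 1: a Gaussian vector.* Let $H(u)=\mathbb E_\psi[Ae^{-t|\langle u,\psi\rangle|^2}]$. By (2),

$$
F(g)=H(g)-\mathbb E[H(g)\mid\Pi g].
$$

Put $y=(I-\Pi)g$, and let $y'$ be a copy of $y$ independent of $g$. For each $\theta$, the pair

$$
y_\theta=y\sin\theta+y'\cos\theta,\qquad y'_\theta=y\cos\theta-y'\sin\theta
$$

has the same law as $(y,y')$ and is independent of $\Pi g$. Writing $DH$ for the real derivative, we have

$$
H(\Pi g+y)-H(\Pi g+y')=\int_0^{\pi/2}DH(\Pi g+y_\theta)[y'_\theta]\,d\theta .
$$

Jensen's and Minkowski's inequalities therefore give $[\![F(g)]\!]\le\frac\pi2[\![DH(g)[y']]\!]$.

Now fix $g$. Then

$$
DH(g)[y']=\mathbb E_\psi\big[A\operatorname{Re}(\beta\langle y',\xi\rangle)\big],\qquad
\beta=-2t\,\overline{\langle g,\psi\rangle}\,e^{-t|\langle g,\psi\rangle|^2},
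$$

and $|\beta|^2\le t$. Take coordinates in an orthonormal basis of the range of $I-\Pi$. Write $y'_j=(\gamma_j+i\gamma'_j)/\sqrt2$ and $Z_j=\mathbb E_\psi[A\beta\xi_j]$. The derivative equals $\sum_j(\gamma_jX_j+\gamma_j'X_j')$, where

$$
X_j=\frac{Z_j+Z_j^\dagger}{2\sqrt2},\qquad X_j'=\frac{Z_j-Z_j^\dagger}{2\sqrt2\,i},\qquad
X_j^2+X_j'^2=\frac{Z_j^\dagger Z_j+Z_jZ_j^\dagger}4 .
$$

For every scalar function $f$ of $\psi$, Cauchy–Schwarz and $\mathbb E\,\xi\xi^\dagger\preceq I/k$ give $\|\mathbb E[f\xi]\|^2\le\mathbb E|f|^2/k$. Apply this to each coordinate of $\beta A\chi$, for a unit vector $\chi\in\mathbb C^d$. Since $A^2\preceq dA$,

$$
\sum_j\|Z_j\chi\|^2\le\frac tk\,\mathbb E\|A\chi\|^2\le\frac{td}k .
$$

The same bound holds for $Z_j^\dagger$, with $\bar\beta,\bar\xi$ in place of $\beta,\xi$. Hence $\|\sum_j(X_j^2+X_j'^2)\|\le td/2k$ for every $g$, and (4) yields

$$
[\![F(g)]\!]\le\tfrac\pi2\sqrt{2ntd/k}.
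$$

*Step 2: the sphere.* By (3), $|\varphi_\psi(g)-\varphi_\psi(v)|\le2|\Gamma-1|$. Since $A\succeq0$ and $\mathbb EA\preceq I$, it follows that $\|F(g)-F(v)\|\le2|\Gamma-1|$. The event $|\Gamma-1|\le2/\sqrt N$ has probability at least $3/4$ and is independent of $v$. Conditioning on it gives

$$
[\![F(v)]\!]\le\tfrac43[\![F(g)]\!]+4/\sqrt N\le M:=3\sqrt{ntd/k}+4/\sqrt N .
$$

*Step 3: the circuits.* With independent copies $\psi_1,\dots,\psi_{2n}$ of $\psi$,

$$
\operatorname{tr}F(u)^{2n}=\mathbb E\Big[\operatorname{tr}\big(A(\psi_1)\cdots A(\psi_{2n})\big)\prod_j\varphi_{\psi_j}(u)\Big].
$$

The product expands into $2^{2n}$ terms of the form $e^{-\langle u,Qu\rangle}$. Each has a coefficient of modulus at most one, with $Q\succeq0$ and $\operatorname{tr}Q\le2nt\le2n^2$. Also,

$$
\mathbb E\big|\operatorname{tr}\big(A(\psi_1)\cdots A(\psi_{2n})\big)\big|\le(\mathbb E\operatorname{tr}A)^{2n}\le d^{2n}.
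$$

Lemma 1(a) now shows that

$$
\mathbb E_x\operatorname{tr}F(v_{x,z})^{2n}\le dM^{2n}+8(2d)^{2n}e^{-n^3/64}.
$$

Sum over the $N$ values of $z$ and take the $2n$-th root. Since $(Nd)^{1/2n}\le2$, for large $n$ we obtain

$$
\mathbb E_x\max_z\|F(v_{x,z})\|\le2M+4Ne^{-n^2/128}\le2M+1/\sqrt N.\qquad∎
$$

*Proof of Theorem 2.* Draw $\psi$, run the encoder, draw an independent uniform $x$, and let $z$ be the decoder's output. Define

$$
a=\langle v_{x,z},\psi\rangle,\qquad b=\langle v_{x,z},\Pi_c\psi\rangle,\qquad s=s(\psi,c).
$$

We claim that, for every weight $w=w(\psi)\in[0,1]$ and every $0\le t\le9/\sqrt\epsilon$,

$$
\Big|\mathbb E[w\,G_t(b,s)]-\frac{\mathbb Ew}{(1+t)^2}\Big|\le3\epsilon .\tag{5}
$$

Note that $t\le9\sqrt n\le n$, so both lemmas apply. If $z$ were drawn from $\pi_x(\psi)$, Lemma 1(b) would give the mean of $e^{-t|a|^2}$ for each $\psi$. The test $we^{-t|a|^2}$ lies in $[0,1]$ and depends only on $\psi,x,z$. The error guarantee therefore implies

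$$
\Big|\mathbb E[we^{-t|a|^2}]-\frac{\mathbb Ew}{(1+t)^2}\Big|\le\epsilon+7N^{-1/4}.\tag{6}
$$

Next, condition on $c$, and put

$$
d=2^q,\qquad \omega=\mathbb E[\rho_{\psi,c}\mid c]+I/d,\qquad A=w\,\omega^{-1/2}\rho_{\psi,c}\,\omega^{-1/2}.
$$

Then $0\preceq A\preceq dI$ and $\mathbb E[A\mid c]\preceq I$. By the choice of $\Pi_c$, Lemma 2 applies to the conditional law of $\psi$. Because $x$ is independent of $(\psi,c)$,

$$
\mathbb E\big[w\big(e^{-t|a|^2}-G_t(b,s)\big)\bigm|c\big]=\mathbb E_x\sum_z\operatorname{tr}\big(\omega^{1/2}B_z^{x,c}\omega^{1/2}F(v_{x,z})\big).
$$

The matrices $\omega^{1/2}B_z^{x,c}\omega^{1/2}$ are positive, and their traces sum to $\operatorname{tr}\omega=2$. The right side thus has modulus at most

$$
12\sqrt{ntd/k}+18/\sqrt N\le\epsilon+18/\sqrt N .
$$

Averaging over $c$ and combining with (6) proves (5), since $7N^{-1/4}+18/\sqrt N\le1/n\le\epsilon$.

*Part 1.* Take $w=1$ and $L=\frac14\ln\frac1\epsilon\ge1$. Let $\mathcal E$ be the event $|b|^2<Ls$.

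First use $t=\epsilon^{-1/2}$. Equation (5) gives $\mathbb E\,G_t(b,s)\le4\epsilon$. On $\mathcal E$, equation (2) gives $G_t(b,s)\ge e^{-L}/(2t)$. Hence

$$
\Pr[\mathcal E]\le8\sqrt\epsilon\,e^L=8e^{-L}.
$$

Now use $t=1/L$. Equation (5) gives $\mathbb E[1-G_t(b,s)]\le2/L+3\epsilon$. Outside $\mathcal E$ we have $t|b|^2\ge s$ and $ts\le1$, so $1-G_t(b,s)\ge1-e^{-s/2}\ge s/3$. Therefore

$$
\mathbb E\,s\le8e^{-L}+6/L+9e^{-4L}\le10/L .
$$

*Part 2.* We may assume $\delta\ge\sqrt\epsilon$, since the bound is otherwise trivial. Consider the test

$$
W(b,s)=\tfrac52\,G_{3/(2\delta)}(b,s)-24\,G_{3/\delta}(b,s)+90\,G_{9/\delta}(b,s).
$$

With $y=e^{-3|b|^2/(20\delta)}$, equation (2) gives

$$
W(b,\delta)=y^4-6y^5+9y^6=y^4(1-3y)^2\ge0 .
$$

For $s\ge\delta$, it follows that $W(b,s)=\mathbb E\,W(b+\sqrt{s-\delta}\,\zeta,\delta)\ge0$. For all $s$, we have $W\ge-24$. On the other hand, replacing each $G_t$ in $W$ by $(1+t)^{-2}$ gives

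$$
\delta^2\Big(\frac{5/2}{(3/2+\delta)^2}-\frac{24}{(3+\delta)^2}+\frac{90}{(9+\delta)^2}\Big)\le\delta^2\Big(\frac{20}9-\frac{24}{3.1^2}\Big)\le-\frac{\delta^2}4 .
$$

Call $\psi$ *bad* if $\Pr[s<\delta\mid\psi]<\delta^2/200$. Let $w$ be the indicator of the bad states, and let $p=\mathbb Ew$. The coefficients of $W$ have total modulus $116.5$, so (5) yields

$$
-\frac{24}{200}\,p\,\delta^2\le\mathbb E[wW(b,s)]\le-\frac{p\,\delta^2}4+350\,\epsilon .
$$

Thus $p\le2700\,\epsilon/\delta^2$. If $\psi$ is not bad, the probability that all $r$ records have $s\ge\delta$ is at most

$$
e^{-\delta^2/(200\epsilon)}\le100\,\epsilon/\delta^2 .
$$

This proves the tail bound. Integrating it, and using its value at $1/10$ for larger $\delta$, bounds the mean by $2\sqrt{2800\,\epsilon}+\sqrt{280000\,\epsilon}\le700\sqrt\epsilon$. ∎

### 2.4 Consequences for memory and copies

Let $m_{\mathcal D}(q,\epsilon)$ be the least number of bits used by a protocol that keeps $q$ qubits and has error at most $\epsilon$. Let $K_{\mathcal D}(k,\delta)$ be the least value of $\log J$ for which there are projectors $\Pi_1,\dots,\Pi_J$ of rank at most $k$ with

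$$
\mathbb E_{\psi\sim\mathcal D}\min_j\|(I-\Pi_j)\psi\|^2\le\delta .
$$

Then $R_{\mathcal D}(\delta):=K_{\mathcal D}(1,\delta)$ is the number of bits needed to describe the state with mean infidelity $\delta$.

**Corollary 1** (Memory). *For every ensemble and $1/n\le\epsilon\le1/100$, with $k$ and $r$ as above,*

$$
K_{\mathcal D}(k,700\sqrt\epsilon)-\log r\ \le\ m_{\mathcal D}(q,\epsilon)\ \le\ \lceil K_{\mathcal D}(2^q,\epsilon^2)\rceil ,
$$

$$
R_{\mathcal D}(701\sqrt\epsilon)-O\big(n\epsilon^{-3}\log\tfrac1\epsilon\big)\ \le\ m_{\mathcal D}(0,\epsilon)\ \le\ \lceil R_{\mathcal D}(\epsilon^2)\rceil .
$$

*Proof.* For the upper bounds, record the best subspace and keep the normalized projection of $\psi$ onto it. If the projection vanishes, keep any state. By Jensen's inequality, the mean trace distance from $\psi$ is at most $\epsilon$.

For the first lower bound, apply Theorem 2(2) and fix the public coins of the $r$ runs by averaging. At most $r2^m$ projectors can then occur.

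For the second, replace each subspace by an $\epsilon^{1/4}$-net of its unit sphere, of size at most $(3\epsilon^{-1/4})^{2k}$. This adds at most $\sqrt\epsilon$ to the infidelity. ∎

For example, suppose that $\mathcal D$ is uniform on a set $S$ whose pairwise infidelities are at least a constant $\Delta>0$. Fix a constant $\epsilon$ with $701\sqrt\epsilon\le\Delta/10$. A list achieving this mean infidelity covers half of $S$ to within $\Delta/5$. By the triangle inequality for trace distance, each entry covers at most one state. Hence

$$
m_{\mathcal D}(0,\epsilon)=\log|S|+O(n).
$$

This gives $n^2/2+O(n)$ bits for stabilizer states. It gives $\sum_{j=1}^p\binom nj+O(n)$ bits for phase states of polynomials of fixed degree at most $p$, whose pairwise overlaps have modulus at most $1-2^{1-p}$. In both cases, naming the state is optimal up to $O(n)$ bits.

For copies, we use the covariant measurement on pure states [19, 20]. Given $J$ copies of $\chi\in\mathbb C^D$, it returns a unit vector $\phi$ with

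$$
\mathbb E\,\phi\phi^\dagger=\frac{J\chi\chi^\dagger+I}{J+D}.\tag{7}
$$

**Corollary 2** (Copies). *Let $1/n\le\epsilon\le1/100$, and suppose that a protocol uses $\ell$ copies and has error at most $\epsilon$ on $\mathcal D$. Then $\psi\sim\mathcal D$ can be estimated*

- *with mean infidelity $O(1/\log\frac1\epsilon)$ from $\ell+O(n\epsilon^{-3}\log\frac1\epsilon)$ copies, and*
- *with mean infidelity $O(\sqrt\epsilon)$ from $r\ell+O(n\epsilon^{-9/2})$ copies.*

*Conversely, an $\ell$-copy estimator with mean infidelity $\epsilon^2$ gives an $\ell$-copy protocol with error at most $\epsilon$.*

*Proof.* Suppose that we know a subspace of dimension $D\ge1$ that misses weight $s$ of $\psi$. Project $L$ further copies onto it, and apply (7) to the $J\sim\mathrm{Bin}(L,1-s)$ survivors. The mean infidelity is

$$
s+(1-s)\,\mathbb E\frac{D-1}{J+D}\le s+\frac DL ,
$$

where we used $(1-s)\,\mathbb E[1/(J+1)]\le1/(L+1)$. If $D=0$, then $s=1$ and any estimate satisfies the same bound.

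For the first claim, use the range of $\Pi_c$ and $L=\lceil k\log\frac1\epsilon\rceil$. For the second, use the span of the ranges of $\Pi_{c_1},\dots,\Pi_{c_r}$ and $L=\lceil rk/\sqrt\epsilon\rceil$. For the converse, record the estimate $\phi$ and sample from $\pi_x(\phi)$. ∎

An estimate of the state approximates the outcome probabilities of every measurement. Corollary 2 therefore turns a generator for $\mathcal C$ into an evaluator for all measurements.

### 2.5 Restricting the input to Haar-random states

For Haar-random states we can determine both costs. The result also shows that $\sqrt\epsilon$ in Corollary 1 cannot be replaced by a higher power of $\epsilon$.

**Theorem 3.** *Let $\mathcal D$ be the Haar ensemble and $1/n\le\epsilon\le10^{-6}$. The least number of copies that gives error $\epsilon$ is $\Theta(N/\sqrt\epsilon)$, and*

$$
m_{\mathcal D}(0,\epsilon)=\frac N2\log\frac1\epsilon+O(N).
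$$

For the upper bounds, the decoder forms an unbiased estimate of the outcome distribution and discards its negative entries. Their total mass is only quadratic in the infidelity of the record.

*Proof.* Suppose that the record is a vector $\phi$ whose marginal law is Haar and which satisfies

$$
\mathbb E[\phi\phi^\dagger\mid\psi]=(1-\delta)\psi\psi^\dagger+\delta I/N.\tag{8}
$$

For any $x$, define

$$
\hat p(z)=\frac{\pi_x(\phi)(z)-\delta/N}{1-\delta},\qquad \mu=\sum_z\max\{-\hat p(z),0\}.
$$

The entries of $\hat p$ sum to one, and $\mathbb E[\hat p\mid\psi]=\pi_x(\psi)$. The decoder samples from $\max\{\hat p,0\}/(1+\mu)$, which has $\ell_1$ distance $2\mu$ from $\hat p$. Its error is therefore at most $\mathbb E\mu$. Each $\pi_x(\phi)(z)$ has density at most $N$, so

$$
\mathbb E\mu\le\frac{N}{1-\delta}\cdot\frac N2\Big(\frac\delta N\Big)^2=\frac{\delta^2}{2(1-\delta)}.\tag{9}
$$

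With $\ell$ copies, the covariant measurement gives (8) with $\delta=N/(\ell+N)$. The error is then at most $N^2/(2\ell^2)$, which proves the upper bound on copies.

For memory, put $\delta=\sqrt{\epsilon/2}$. Let the public coins list $\lceil\delta^{-(N-1)}\ln(2/\epsilon)\rceil$ independent Haar vectors. The encoder names the first one whose infidelity with $\psi$ is at most $\delta$. Each qualifies with probability $\delta^{N-1}$, so this fails with probability at most $\epsilon/2$, independently of $\psi$. On success, the mean infidelity is $\delta(N-1)/N$, and symmetry gives (8). By (9), the total error is at most $\epsilon$, and the index has the claimed length.

For the lower bound on memory, the same cap measure and Markov's inequality give $R_{\mathcal D}(\delta)\ge(N-1)\log\frac1{2\delta}-1$. Now apply Corollary 1.

For the lower bound on copies, take $\delta=75\sqrt\epsilon$. Theorem 2(2) and a union bound give $\Pr[s<\delta]\ge1/(2r)$ for a single record. For a fixed projector of rank $1\le j\le k$, the missing weight of a Haar vector has law $\mathrm{Beta}(N-j,j)$. It is less than $\delta$ with probability at most $2^N\delta^{N-k}$, and this also holds for rank zero.

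Each POVM element $E$ satisfies $\langle\psi^{\otimes\ell},E\psi^{\otimes\ell}\rangle\le\operatorname{tr}(EP_{\rm sym})$, where $P_{\rm sym}$ projects onto the symmetric subspace. Integrating over the records gives

$$
\frac1{2r}\le\binom{\ell+N-1}{N-1}2^N\delta^{N-k}\le\Big(\frac{2e(\ell+N)}N\Big)^N\delta^{N-k}.
$$

Since $k$, $r$ and $1/\delta$ are at most polynomial in $n$, we obtain $\ell+N\ge(1-o(1))N/(2e\delta)$. As $2e\delta<1/2$, it follows that $\ell=\Omega(N/\sqrt\epsilon)$. ∎

### 2.6 Hidden matching does not force tomography

The concepts of [3] act on phase states $\psi_f=N^{-1/2}\sum_y(-1)^{f(y)}|y\rangle$. The concept indexed by $x\in\{0,1\}^n$ outputs $(x,y,f(y)\oplus f(y\oplus x))$ for a uniform $y$. For this class, generating labels can be exponentially easier than learning the state.

**Proposition 2.** *Let $4$ divide $n$. There is an ensemble of phase states with the following properties.*

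1. *A polynomial-time measure-first protocol using one copy and $O(n)$ bits imitates every hidden-matching concept, on every state of the ensemble, within total variation distance $2N^{-1/4}$.*
2. *Estimating the state with mean infidelity $1/100$ requires $\Omega(N^{1/4}/n)$ copies.*

We make $f$ constant on the cells of a partition, chosen so that any two cells contain pairs of points with nearly any prescribed difference. The relative phase of two cells then answers every concept.

*Proof.* Let $\mathbb F$ be the field with $N'=N^{1/4}$ elements, and identify $\{0,1\}^n$ additively with $\mathbb F^2\times\mathbb F^2$. Define $h(y_1,y_2)=y_1\cdot y_2$ when $y_1\ne0$, and let $h(0,y_2)$ be the first coordinate of $y_2$. The ensemble is given by $f=u\circ h$, for a uniformly random $u:\mathbb F\to\{0,1\}$.

For each $y_1$, the map $h(y_1,\cdot)$ is a nonzero linear form. Replacing a suitable coordinate of $y_2$ by $h(y)$, and moving it to the front, is therefore a bijection computable efficiently in both directions. It maps $\psi_f$ to $\psi_u\otimes|+\rangle^{\otimes3n/4}$.

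The encoder applies this bijection and chooses a uniform $\lambda\in\mathbb F$. If $\lambda\ne0$, it measures $\psi_u$ in the basis $(|\kappa\rangle\pm|\kappa+\lambda\rangle)/\sqrt2$ and orders the resulting pair at random. If $\lambda=0$, it chooses $\kappa$ uniformly. Its record is a uniform pair $(\kappa,\kappa')\in\mathbb F^2$, where $\kappa'=\kappa+\lambda$, together with the bit $u(\kappa)\oplus u(\kappa')$.

The learner reads $x=(x_1,x_2)$ from a label. The case $x=0$ is trivial. If $x_1\ne0$, the decoder chooses $y_1$ uniformly. Unless $y_1\in\mathbb Fx_1$, the equations

$$
y_1\cdot y_2=\kappa,\qquad(y_1+x_1)\cdot(y_2+x_2)=\kappa'
$$

have a unique solution $y_2$, which is uniform given $y_1$. In the exceptional case, the decoder chooses $y_2$ uniformly. If $x_1=0$ and $x_2\ne0$, it exchanges the roles of the two halves. It outputs $x$, $y$ and the recorded bit.

In every case $y$ is exactly uniform. We have $h(y)=\kappa$ and $h(y+x)=\kappa'$ unless the exceptional case occurs or $y_1=0$. These events have total probability at most $2/N'$, which proves the first claim.

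For the second claim, two states of the ensemble within infidelity $1/50$ of the same vector have mutual infidelity at most $4/50$. If their functions $u$ differ on a fraction $\alpha$ of $\mathbb F$, then $4\alpha(1-\alpha)\le4/50$, so $\min\{\alpha,1-\alpha\}\le1/25$. By the entropy bound on Hamming balls, any one estimate is this close to at most a $2^{1-3N'/4}$ fraction of the ensemble.

An estimator with mean infidelity $1/100$ is this close with probability at least $1/2$. The traces of its POVM elements on $\ell$ copies sum to $N^\ell$. Hence $1/2\le N^\ell\,2^{1-3N'/4}$, which gives $\ell=\Omega(N'/n)$. ∎

## 3 Conclusion

On pure states, a record that imitates all circuits of a fixed polynomial size must locate the state in a small subspace. This ties the copy and memory costs of measure-first protocols to those of tomography for every ensemble. The distinction between generators and evaluators raised in [3] can be exponential for hidden matching. For the class $\mathcal C$ at constant accuracy, it affects only the accuracy and an additive $O(n)$.

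Purity is needed. For a normalized random projector of rank $N/2$, the outcome distribution in any fixed basis is on average within $O(N^{-1/2})$ of uniform, so no record is required. We leave open whether Clifford measurements suffice in Theorem 2, and whether an efficient generator can be turned into an efficient state learner.

## Appendix A. Proof of Lemma 1

*(a)* Put $R=2n^2$. Let $Y$ denote $\langle u,Qu\rangle$, where $u$ is either $v$ or $v_{x,z}$. For every unit vector $\chi$,

$$
\mathbb E|\langle v,\chi\rangle|^{2j}=N^j\Big/\binom{N+j-1}j\le j!\,.
$$

Diagonalizing $Q$ and using convexity gives $\mathbb E_vY^j\le j!\,R^j$. For $j\le T$, pairing (1) with $Q^{\otimes j}\otimes I^{\otimes(T-j)}$ shows that $\mathbb E_xY^j$ is within a factor $1\pm e^{-T}$ of $\mathbb E_vY^j$.

For a real standard Gaussian $\gamma$, we have $e^{-Y}=\mathbb E_\gamma\cos(\gamma\sqrt{2Y})$. The values with $\gamma^2>T/(16R)$ contribute at most $4e^{-T/(32R)}$ to the difference of the two expectations.

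For any other value, $2\gamma^2R\le T/8$. Taylor's theorem gives

$$
\Big|\cos(\gamma\sqrt{2Y})-\sum_{j<T}\frac{(-2\gamma^2Y)^j}{(2j)!}\Big|\le\frac{(2\gamma^2Y)^T}{(2T)!},
$$

and the moment bound gives

$$
\mathbb E_v\frac{(2\gamma^2Y)^j}{(2j)!}\le\frac{(T/8)^j}{j!}.
$$

The two expectations of the cosine therefore differ by at most

$$
e^{-T}e^{T/8}+3\,\frac{(T/8)^T}{T!}\le4e^{-7T/8}.
$$

Since $T/(32R)=n^3/64$, the total difference is at most $8e^{-n^3/64}$.

*(b)* The variable $|\langle g,\psi\rangle|^2$ is exponential with mean one. By part (a), equation (3) and $\mathbb E|\Gamma-1|\le N^{-1/2}$,

$$
\Big|\mathbb E_xe^{-t'Y}-\frac1{1+t'}\Big|\le\frac2{\sqrt N}\qquad(0\le t'\le n+1).
$$

Let $\eta=N^{-1/4}$. We have $\mathbb E_xY^2\le4$ and

$$
\Big|Ye^{-tY}-\frac{e^{-tY}-e^{-(t+\eta)Y}}\eta\Big|\le\frac{\eta Y^2}2 .
$$

The corresponding difference quotient of $1/(1+t)$ is within $\eta$ of $(1+t)^{-2}$. The total error is thus at most $2\eta+4/(\eta\sqrt N)+\eta=7N^{-1/4}$. ∎
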